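# Distribution-Free Estimation of Lipschitz Divergences: Logarithmic Limits on Improving the Plug-in Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much any estimator of a divergence can improve on the plug-in estimator, when the sample space is arbitrary and the risk is the worst case over all distributions. For every functional that is 1-Lipschitz in total variation, we prove that the plug-in risk with $m$ samples is at most three times the minimax risk with $n$ samples, plus $O(n\log n/m)$. No symmetry, additivity or convexity is assumed, and the remainder cannot be improved in general. The same bound, with six in place of three, holds for variational divergences with values in $[0,1]$.

For every integral probability metric with a uniformly bounded witness class, we prove that the plug-in estimator is minimax within a factor $O(\log^2 n)$ at the same sample size. This covers the maximum mean discrepancy optimized over any uniformly bounded family of learned kernels. We also show that, in these distribution-free problems, any efficient estimator with error $\epsilon$ yields an efficient estimator with error $O(\epsilon)$ from $O(n\log n/\epsilon)$ samples, where $n$ is the statistically optimal sample size for error $\epsilon$.

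## 1 Introduction

The simplest way to estimate a divergence is to evaluate it at the two empirical measures. Many estimators for non-Euclidean data have this form. Wang, Tay and Chen [1], for example, compose a Euclidean kernel with a learnable encoder and maximize the empirical maximum mean discrepancy (MMD) over the encoder. They treat a regularized $\chi^2$-divergence by substitution as well, and they leave the statistical-computational trade-offs of their estimators open.

Plug-in estimators can be suboptimal. On a large finite alphabet, the best estimators of entropy and of total variation (TV) distance achieve with $n$ samples what the plug-in estimator achieves with about $n\log n$ [2–4].

**Motivation.** The matching lower bounds use the form of the particular functional and of the sample space. Neither is explicit for a learned kernel on an unknown manifold. We therefore ask three questions for general divergences:

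- Can an estimator gain much more than a logarithm?
- Can estimating an integral probability metric (IPM), which is a single number, be much easier than approximating the whole distribution by its empirical measure in that metric?
- Can computational efficiency require many additional samples?

**Our approach.** An estimator that is accurate for every distribution is also accurate when the truth is an empirical measure $\hat P_m$. If $n$ draws from $\hat P_m$ look like $n$ draws from $P$, the functional must take similar values at the two measures. This reasoning normally requires $m\gg n^2$, because repeated points reveal $\hat P_m$.

We show that the repetitions can be concealed by adding mass $O(n\log n/m)$ to each measure. The added mass consists of reweighted points drawn from $P$, and its construction does not depend on the functional. For IPMs, a second argument compares dense and sparse perturbations at a scale selected by the witness class.

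**Related works.** Upper bounds for empirical IPMs are given in [5]. Lower bounds of order $n^{-1/2}$ are known for the MMD with a fixed kernel [6], recently on general topological spaces [7], and for certain neural network distances [8]. Liang [9] showed that estimating certain smoothness IPMs is nearly as hard as estimating the distribution in them. Niles-Weed and Rigollet [10] proved a lower bound of order $(n\log n)^{-1/d}$ for Wasserstein distances on the cube, by randomly embedding a discrete problem.

The closest general result known to us is the canonical tester of P. Valiant [11]. It applies to *symmetric* continuous properties on an alphabet of size $N$, with an overhead of $2^{O(\sqrt{\log N})}$. The idea of changing a little mass to match moments comes from that work. Hao and Orlitsky [12] attain a logarithmic gain for additive Lipschitz properties.

The duality between moment matching and polynomial approximation is standard [13]. Our use of it near an endpoint follows Wu and Yang [14]. Running an algorithm on draws from an empirical measure, below the threshold for repetitions, appears in [15].

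**Contributions.** All risks below are worst cases over all pairs of distributions. Within this setting:

- Theorems 1 and 2 bound the possible gain over the plug-in estimator for every uniformly TV-continuous functional and every bounded variational divergence. Proposition 1 shows that the Lipschitz bound is sharp.
- Theorem 3 determines the minimax risk of every uniformly bounded IPM up to $\log^2 n$.
- Corollaries 1–3 apply these results to learned kernels and bound the possible statistical-computational gap.

Section 2 gives the definitions. Sections 3 and 4 state the main results, and Sections 5 and 6 give their consequences. The longer proofs are in the appendices.

**Notations.** We write $Pf=\int f\,dP$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The empirical measures of $m$ independent draws from each of $P$ and $Q$ are $\hat P_m$ and $\hat Q_m$. The total mass of a positive measure $\zeta$ is $|\zeta|$. The $\varepsilon_i$ are independent uniform signs. Unless stated otherwise, $c,C>0$ are absolute constants that may change between occurrences.

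## 2 Preliminaries

### 2.1 Divergences

Let $\Omega$ be any measurable space, and let $D(P,Q)$ be defined for all pairs of probability measures on $\Omega$. We allow $D$ to take values in a separable metric space with metric $\rho$. For real values, $\rho$ is the usual distance. Functionals of one distribution are included by ignoring $Q$.

**Assumption 1.** For a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$,
$$\rho\big(D(P,Q),D(P',Q')\big)\le\omega\big(\mathrm{TV}(P,P')+\mathrm{TV}(Q,Q')\big).$$

We call $D$ *1-Lipschitz* if this holds with $\omega(x)=x$.

**Definition 1.** A *variational divergence* has the form $D(P,Q)=\sup_{(f,g)\in\mathcal G}(Pf+Qg)$, where $\mathcal G$ is a class of pairs of bounded measurable functions. The *IPM* of a uniformly bounded class $\mathcal F$ of measurable functions is
$$\mathrm W_{\mathcal F}(P,Q)=\|P-Q\|_{\mathcal F},\qquad \|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|.$$

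We assume that these suprema can be taken over countable subclasses. We also assume that $D$, evaluated at finite mixtures of fixed measures and point masses, is measurable in the locations of the points.

### 2.2 Minimax and Plug-in Risks

Define
$$\mathcal E_n(D)=\inf_{\hat D}\sup_{P,Q}\mathbb E\,\rho\big(\hat D,D(P,Q)\big),\qquad
\widehat{\mathcal E}_m(D)=\sup_{P,Q}\mathbb E\,\rho\big(D(\hat P_m,\hat Q_m),D(P,Q)\big).$$
The infimum is over all estimators, possibly randomized, that use $n$ independent draws from each distribution. Both suprema include finitely supported distributions. Our results do not concern models restricted to smooth or bounded densities.

## 3 Empirical Estimation of Divergence

### 3.1 Comparison with the Minimax Risk

**Theorem 1.** *Under Assumption 1, for all $m,n\ge1$,*
$$\widehat{\mathcal E}_m(D)\le3\,\mathcal E_n(D)+C\,\omega\!\left(\frac{n\log(2n)}{m}\right).$$

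Convexity and boundedness can replace continuity.

**Theorem 2.** *If $D$ is a variational divergence with values in $[0,1]$, then for all $m,n\ge1$,*
$$\widehat{\mathcal E}_m(D)\le6\,\mathcal E_n(D)+C\,\frac{n\log(2n)}{m}.$$

Both theorems are proved in Appendix B.

Thus, if any method estimates a 1-Lipschitz functional with error $\epsilon$ from $n$ samples, the plug-in estimator has error at most $4\epsilon$ from $Cn\log(2n)/\epsilon$ samples. Examples beyond divergences include the TV distance to an arbitrary set of distributions, and the optimal risk of an arbitrary hypothesis class under a loss in $[0,1]$.

The theorems also give a general method for minimax lower bounds: it suffices to exhibit one pair of distributions at which the plug-in estimator fails.

Some assumption on $D$ is necessary. On $\mathbb N$, counting collisions estimates $\min\{1,N\sum_xP(x)^2\}$ to any fixed accuracy from $O(\sqrt N)$ samples. The plug-in value of this functional is identically one for $m\le N$.

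The next result shows that both the logarithm and the factor $1/\epsilon$ are needed.

**Proposition 1.** *For each $n\ge e^7$, there is a 1-Lipschitz functional $D$ on $\Omega=\mathbb N$ such that $\mathcal E_n(D)\le n^{-1/3}$ and*
$$\widehat{\mathcal E}_m(D)\ge\frac{n\log n}{112\,m}\qquad\text{for all }m\ge n\log n.$$

See Appendix C for the proof.

### 3.2 Concealing Repeated Points

A *Poisson sample* with finite intensity measure $\xi$ is a list of independent draws from $\xi/|\xi|$ whose length is Poisson with mean $|\xi|$. When $\xi$ is random, the law of the sample includes the randomness of $\xi$. Theorems 1 and 2 rest on the following construction.

**Proposition 2.** *Put $t=4n$, $L=\lceil\log_2t\rceil$ and $\alpha=240Lt/m$, and suppose $\alpha\le1/2$. There are two random finite lists of positive weights, with laws depending only on $m$ and $n$, that have the following properties.*

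*(a) Each list $(x_1,\dots,x_N)$ satisfies*
$$\mathbb E\sum_i x_i\le\alpha,\qquad \mathbb EN\le\alpha m,\qquad \mathbb E\sum_i x_i^2\le20/m.$$

*(b) Given any $P$, place the weights at independent draws from $P$, taking the weights, their locations and $\hat P_m$ to be independent. Call the two resulting measures $\zeta_0$ and $\zeta_1$. The laws of the Poisson samples with intensities*
$$t(P+\zeta_0)\qquad\text{and}\qquad t(\hat P_m+\zeta_1)$$
*are within TV distance $2\alpha$.*

See Appendix A for the proof.

## 4 IPMs and Uniform Convergence

For a uniformly bounded class $\mathcal F$, let
$$R_n=\sup_P\mathbb E\|\hat P_n-P\|_{\mathcal F}.$$
This is the rate at which the empirical measure approximates the whole distribution in the IPM. It also determines the difficulty of estimating the IPM, without the factor $1/\epsilon$ of Section 3.

**Theorem 3.** *Let $\mathcal F$ be any uniformly bounded witness class.*

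*(a) For every $n\ge1$,*
$$\frac{c\,R_n}{\log^2(2n)}\le\mathcal E_n(\mathrm W_{\mathcal F})\le\widehat{\mathcal E}_n(\mathrm W_{\mathcal F})\le2R_n.$$

*(b) For $K\ge1$ and $0\le\gamma<1/2$, there is a constant $C_{K,\gamma}$ with the following property. If $m\ge C_{K,\gamma}\,n\log(2n)$ and*
$$R_j\le K(m/j)^\gamma R_m\qquad(1\le j\le m),\tag{1}$$
*then $\mathcal E_n(\mathrm W_{\mathcal F})\ge R_m/12$.*

The two parts are proved in Appendices D and E. Each lower bound holds even when the estimator knows $Q$, for a suitably chosen $Q$.

The constant in (a) does not depend on $\mathcal F$ or $\Omega$. By (b), if $R_n\asymp n^{-\gamma}$ with $0\le\gamma<1/2$, the minimax risk lies between constant multiples of $(n\log(2n))^{-\gamma}$ and $n^{-\gamma}$.

The exponent 2 in (a) cannot be reduced below $1/2$. For TV on an alphabet of size $n$, the quantity $R_n$ is of constant order, while the minimax risk is $O((\log n)^{-1/2})$ [2, 4].

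## 5 Divergence under RKHS

Let $k$ be a measurable kernel on $\mathbb R^d$ with $k(z,z)\le1$, and let $\{g_\theta:\Omega\to\mathbb R^d\}$ be any family of measurable encoders. Write $\mathcal K_\theta$ for the reproducing kernel Hilbert space (RKHS) of $k(g_\theta(\cdot),g_\theta(\cdot))$. The two kernel quantities of [1], each maximized over the encoder, are
$$\mathrm M(P,Q)=\sup_\theta\ \sup_{\|f\|_{\mathcal K_\theta}\le1}(Pf-Qf),$$
$$\chi^2_\lambda(P,Q)=\sup_\theta\ \sup_{f\in\mathcal K_\theta}\big\{2(Pf-Qf)-Qf^2-\lambda\|f\|_{\mathcal K_\theta}^2\big\},\qquad\lambda>0.$$

**Corollary 1.** *For every such encoder family, the following hold.*

*(a) The maximized empirical MMD satisfies $\widehat{\mathcal E}_n(\mathrm M)\le C\log^2(2n)\,\mathcal E_n(\mathrm M)$.*

*(b) For $0\le\nu<1$, put $D(P,Q)=\chi^2_\lambda(P,(1-\nu)Q+\nu P)$. With $1/0=\infty$,*
$$\widehat{\mathcal E}_m(D)\le6\,\mathcal E_n(D)+C\min\Big\{\frac4\lambda,\frac1\nu\Big\}\frac{n\log(2n)}m.$$

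*Proof.* The witnesses of $\mathrm M$ are bounded by one, so (a) follows from Theorem 3. In (b), $D$ is nonnegative and variational. It is at most $4/\lambda$ because $|Pf-Qf|\le2\|f\|_{\mathcal K_\theta}$. It is also at most the ordinary $\chi^2$-divergence of its arguments, which is at most $1/\nu$. Rescale and apply Theorem 2. ∎

The choice $\nu=0$ gives the reference measure used in [1]. For the pooled reference $\nu=1/2$, the remainder does not depend on $\lambda$.

A small latent dimension does not by itself make the learned MMD easy to estimate.

**Corollary 2.** *Let $\Omega$ be a compact metric space whose $\epsilon$-packing numbers are of order $\epsilon^{-s}$ for $0<\epsilon\le1$, where $s>2$. Let $k(z,z')=e^{-\|z-z'\|^2/2}$, and let the encoders be all 1-Lipschitz maps into $\mathbb R^d$. For every $d\ge1$, with constants depending only on $\Omega$,*
$$c\,(n\log(2n))^{-1/s}\le\mathcal E_n(\mathrm M)\le C\,n^{-1/s}.$$
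*The same bounds hold for the 1-Wasserstein distance on $\Omega$.*

*Proof.* The witnesses are 1-Lipschitz, so $\mathrm M$ is at most the 1-Wasserstein distance. Hence $R_j\le Cj^{-1/s}$ for both IPMs [16].

For the reverse bound, let $P$ be uniform on $2j$ points separated by $\epsilon\asymp j^{-1/s}$, with $\epsilon\le1$. Encode $x$ in one coordinate by the smaller of $\epsilon$ and its distance to the sample. This sends $\hat P_j$ to $0$, at least half the mass of $P$ to $\epsilon$, and the rest of $P$ to $0$. Therefore
$$\mathrm M(\hat P_j,P)\ge\tfrac12\big(2-2e^{-\epsilon^2/2}\big)^{1/2}\ge\epsilon/3.$$
Thus $R_j\asymp j^{-1/s}$ for both IPMs, and Theorem 3 applies. ∎

## 6 Statistical-Computational Trade-offs

The plug-in value may be hard to compute directly. However, any distribution-free estimator approximates it when run on resampled data.

**Corollary 3.** *Suppose $\mathcal E_n(D)\le\epsilon$. Suppose also that an algorithm uses $n'$ samples from each distribution, runs in time $T$, and has expected error at most $\epsilon$ for every $(P,Q)$. Here $n'$ may be arbitrarily larger than $n$.*

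*Then there is an algorithm that runs in time $T$, plus the cost of $2n'$ random lookups, with the following guarantees.*

| Functional | Samples from each distribution | Worst-case expected error |
|---|---|---|
| 1-Lipschitz | $\lceil Cn\log(2n)/\epsilon\rceil$ | $5\epsilon$ |
| Variational, with values in $[0,1]$ | $\lceil Cn\log(2n)/\epsilon\rceil$ | $8\epsilon$ |
| Uniformly bounded IPM | $n$ | $C\epsilon\log^2(2n)$ |

*Proof.* Draw $m$ samples from each distribution. Run the given algorithm on $n'$ independent draws from each of $\hat P_m$ and $\hat Q_m$. Conditionally on the data, its expected distance from $D(\hat P_m,\hat Q_m)$ is at most $\epsilon$. Its risk is therefore at most $\epsilon+\widehat{\mathcal E}_m(D)$. Apply Theorems 1–3. ∎

This settles the trade-off question of [1], up to logarithms, for distribution-free estimation of the learned MMD. A running time that suffices for error $\epsilon$ with any amount of data also suffices, apart from the lookups, for error $C\epsilon\log^2(2n)$ at the optimal sample size $n$. The corollary does not assert that a fast algorithm exists, and it does not exclude gaps in restricted models.

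## 7 Conclusion

For distribution-free estimation of a 1-Lipschitz functional, $O(n\log n/\epsilon)$ samples let the plug-in estimator match any $n$-sample estimator of error $\epsilon$, up to a constant factor in the error. This overhead is sharp. For uniformly bounded IPMs, the uniform convergence rate is the minimax rate up to $\log^2n$.

We have not determined the best exponent of this last logarithm. It lies between $1/2$ and $2$.

## Appendix A. Proof of Proposition 2

We start with a signed quadrature formula.

**Lemma 1.** *Let $L\ge1$ be an integer, $0\le a<b$, and $M\ge32L^2b$. There is a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $[b,M]$ such that*
$$\int q\,d\sigma=q(b)-q(a)\quad\text{for every polynomial $q$ of degree at most $L$},$$
*and*
$$\int d|\sigma|\le20L^2b/M,\qquad\int x\,d|\sigma|\le20b.$$

*Proof.* Put $\beta=L^2b/M\le1/32$. Markov's inequality for polynomials states that a polynomial $p$ of degree at most $\ell$ satisfies $\|p'\|_{[0,M]}\le2\ell^2\|p\|_{[0,M]}/M$, in the supremum norm.

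With $T_L$ the Chebyshev polynomial, define
$$\phi(x)=\frac{M\,(1-T_L(1-2x/M))}{2L^2x},\qquad v(x)=\max\{1,L^2x/M\}.$$
Then $\phi$ is a polynomial of degree $L-1$, with $\phi(0)=1$ and $0\le\phi\le1/v$ on $[0,M]$. Markov's inequality gives $\phi\ge1-2\beta$ on $[0,b]$.

Suppose $\deg q\le L$ and $|q|\le v$ on $[b,M]$. Then $|q\phi|\le1$ on $[b,M]$. The oscillation of $q\phi$ on $[0,b]$ is at most $8\beta\|q\phi\|_{[0,M]}$, so $\|q\phi\|_{[0,M]}\le4/3$. On $[0,b]$ it follows that $|q|\le2$ and $|q-q\phi|\le4\beta$. Hence
$$|q(b)-q(a)|\le\tfrac{32}3\beta+8\beta\le20\beta.$$

By finite-dimensional separation, the functional $q\mapsto(q(b)-q(a))/(20\beta)$ belongs to the convex hull of the compact set of functionals $q\mapsto\pm q(x)/v(x)$, $x\in[b,M]$. This gives a finitely supported $\sigma$ with $\int v\,d|\sigma|\le20\beta$, which implies both bounds. ∎

We will twice use the following consequence of $\ell!\ge(\ell/e)^\ell$:
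$$\sum_{\ell>L}\frac{(L/6)^\ell}{\ell!}\le2^{-L}.\tag{2}$$

**Step 1: the weights.** Apply Lemma 1 with $a=0$, $b=w=1/m$ and $M=L/(12t)$. Its hypothesis follows from $\alpha\le1/2$. We obtain $\int d|\sigma|\le\alpha$ and $\int x\,d|\sigma|\le20/m$.

Let the weights of $\zeta_0$ and $\zeta_1$ be the points of Poisson processes on $[w,M]$ with intensities $\sigma_+(dx)/x$ and $\sigma_-(dx)/x$, respectively. Part (a) follows by integrating $x$, $1$ and $x^2$ against these intensities.

**Step 2: reduction to group sizes.** Generate each Poisson sample in groups, and then order it randomly.

- A point of weight $x$ contributes a group of $\mathrm{Poi}(tx)$ copies of its location.
- The component $P$ contributes $\mathrm{Poi}(t)$ groups of size one.

In both experiments, conditionally on the group sizes, the locations of the nonempty groups are independent draws from $P$. It therefore suffices to compare the laws of $(K_j)_{j\ge1}$, where $K_j$ counts the groups of size $j$.

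Put $\lambda_0=\delta_0+\sigma_+$, $\lambda_1=\delta_w+\sigma_-$ and
$$\kappa_j(\lambda)=\frac tj\int e^{-tx}\frac{(tx)^{j-1}}{(j-1)!}\,d\lambda(x).$$
In the first experiment, the $K_j$ are independent Poisson variables with means $\kappa_j(\lambda_0)$.

In the second, the number of nonempty groups from $\hat P_m$ is $\mathrm{Bin}(m,p)$, where $p=1-e^{-tw}$. Replace this number by $\mathrm{Poi}(mp)$. By the bound $\mathrm{TV}(\mathrm{Bin}(m,p),\mathrm{Poi}(mp))\le p$ of [17], this changes the law by at most $t/m$. After the replacement, the $K_j$ are independent Poisson variables with means $\kappa_j(\lambda_1)$.

**Step 3: comparison of the means.** The measure $\lambda_1-\lambda_0=\delta_w-\delta_0-\sigma$ annihilates polynomials of degree at most $L$. For $\ell>L$, its $\ell$th moment has absolute value at most $(w/M+\alpha)M^\ell$. Use the expansion
$$e^{-y}\frac{y^i}{i!}=\sum_{\ell\ge i}(-1)^{\ell-i}\binom\ell i\frac{y^\ell}{\ell!},$$
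together with (2), $2tM=L/6$ and $2^L\ge t$. This gives
$$\sum_j|\kappa_j(\lambda_1)-\kappa_j(\lambda_0)|
\le t\Big(\frac wM+\alpha\Big)\sum_{\ell>L}\frac{(2tM)^\ell}{\ell!}
\le\frac wM+\alpha.$$

The TV distance between two sequences of independent Poisson variables is at most the sum of the absolute differences of their means. The total distance is therefore at most $t/m+w/M+\alpha\le2\alpha$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Fix $(P,Q)$ and suppose $\alpha\le1/2$. Apply Proposition 2 independently to $P$ and $Q$. Let $P_0$ and $P_1$ be the normalizations of $P+\zeta_0$ and $\hat P_m+\zeta_1$. Define $Q_0,Q_1$ in the same way, and put $D_i=D(P_i,Q_i)$.

**Lemma 2.** *For any fixed value $z$ and any $B>0$, writing $\rho_B=\min\{\rho,B\}$,*
$$\mathbb E\rho_B(D_1,z)\le3\,\mathcal E_n(D)+\tfrac32\,\mathbb E\rho_B(D_0,z)+6\alpha B.\tag{3}$$

*Proof.* Let $\hat D$ have worst-case risk $e_n$. Let $A$ be the event that both Poisson samples have at least $n$ entries. On $A$, apply $\hat D$ to the first $n$ entries of each.

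Each intensity has mass at least $4n$, and
$$\Pr\{\mathrm{Poi}(4n)<n\}\le2^{n-1}e^{-2n}\le1/6.$$
Thus $A$ has probability at least $2/3$ conditionally on the random measures.

Write $\mathbb E_i$ for expectation in experiment $i$. Given the measures and the list lengths, the entries are independent draws from $P_i$ and $Q_i$. Hence $\mathbb E_i[\rho(\hat D,D_i)1_A]\le e_n$.

The statistic $U=\rho_B(\hat D,z)1_A$ takes values in $[0,B]$, and the two experiments are within TV distance $4\alpha$. Therefore
$$\tfrac23\,\mathbb E\rho_B(D_1,z)\le e_n+\mathbb E_1U
\le e_n+\mathbb E_0U+4\alpha B
\le2e_n+\mathbb E\rho_B(D_0,z)+4\alpha B.$$
Take the infimum over estimators. ∎

**Proof of Theorem 1.** Put $z=D(P,Q)$ and $B=\omega(2)$, so that truncation has no effect on distances between values of $D$. The case $B=0$ is trivial.

Adding a measure $\zeta$ and normalizing moves a probability measure by at most $|\zeta|$ in TV. By Proposition 2(a) and concavity,
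$$\mathbb E\rho(D_0,z)\le\omega(2\alpha),\qquad
\mathbb E\rho\big(D_1,D(\hat P_m,\hat Q_m)\big)\le\omega(2\alpha).$$
Concavity also gives $\alpha B\le\omega(2\alpha)$. Thus (3) yields
$$\widehat{\mathcal E}_m(D)\le3\,\mathcal E_n(D)+9\,\omega(2\alpha).$$
This inequality also holds for $\alpha>1/2$, since then $\omega(2)\le2\omega(2\alpha)$. Finally, $\alpha\le Cn\log(2n)/m$, and $\omega(Cx)\le C\omega(x)$ for $C\ge1$. ∎

**Proof of Theorem 2.** Put $z=D(P,Q)$. We may assume that $m$ is large enough for Proposition 2 to apply at both $m$ and $\lfloor m/2\rfloor$. Otherwise the claim is trivial for a large enough $C$.

Let $b_i$ be the larger of the two fractions of added mass in $P_i$ and $Q_i$. Then $\mathbb Eb_i\le2\alpha$. The pair $(P_0,Q_0)$ is a mixture of $(P,Q)$, with weight $1-b_0$, and another pair of probability measures. The same holds for $(P_1,Q_1)$ and $(\hat P_m,\hat Q_m)$, with weight $1-b_1$. Joint convexity gives
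$$D_0\le z+b_0,\qquad D_1\le D(\hat P_m,\hat Q_m)+b_1.\tag{4}$$

Since $\mathbb EP_0=P$ and $\mathbb EQ_0=Q$, the variational form gives $\mathbb ED_0\ge z$. Consequently,
$$\mathbb E|D_0-z|\le2\,\mathbb E(D_0-z)_+\le4\alpha.$$
By (3) with $B=1$,
$$\mathbb E|D_1-z|\le3\,\mathcal E_n(D)+12\alpha.\tag{5}$$
Combining (4) and (5) controls the lower deviation:
$$\mathbb E\big(z-D(\hat P_m,\hat Q_m)\big)_+\le3\,\mathcal E_n(D)+14\alpha.\tag{6}$$

For the upper deviation, take any $m'\ge2m$. Realize the locations in $P_1$ and $Q_1$ as initial segments of two i.i.d. sequences. Let $A'$ be the event that each of $P_1,Q_1$ uses at most $m$ added points. This event depends only on the weights, and its probability is at least $1-2\alpha$.

On $A'$, averaging $(P_1,Q_1)$ over all permutations of the first $m'$ points of each sequence gives $(\hat P_{m'},\hat Q_{m'})$. Given the weights, each permuted pair has the law of $(P_1,Q_1)$. Convexity of $(D-z)_+$ and (5) therefore give
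$$\mathbb E\big(D(\hat P_{m'},\hat Q_{m'})-z\big)_+\le3\,\mathcal E_n(D)+14\alpha.\tag{7}$$
Apply (7) with $(m,m')$ replaced by $(\lfloor m/2\rfloor,m)$, and add (6). ∎

## Appendix C. Proof of Proposition 1

Put $t=n/2$ and $L=\lfloor(\log n)/7\rfloor$. Then $L\ge(\log n)/14$ and $3^L\le n^{1/6}$. Define
$$A(j)=\sum_{0\le\ell<j}\binom L\ell(-2)^\ell,\qquad
\psi(y)=\mathbb EA(\mathrm{Poi}(y)),\qquad
D(P)=\frac1{2t}\sum_x\psi(tP(x)).$$
We have $A(0)=\psi(0)=0$ and $|A|\le3^L$. Differentiation gives
$$\psi'(y)=e^{-y}\sum_{\ell=0}^L\binom L\ell\frac{(-2y)^\ell}{\ell!}=e^{-y}\mathrm{Lag}_L(2y),$$
where $\mathrm{Lag}_L$ is the Laguerre polynomial. The classical bound $|e^{-x/2}\mathrm{Lag}_L(x)|\le1$ for $x\ge0$ [18] gives $|\psi'|\le1$. Hence $D$ is 1-Lipschitz and $|D|\le1/2$.

Let $N_x$ be the counts in a Poisson sample with intensity $tP$. The estimator $(2t)^{-1}\sum_xA(N_x)$ is unbiased. Its variance is at most
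$$\frac{9^L}{4t^2}\sum_x\Pr\{N_x\ge1\}\le\frac{9^L}{4t}.$$
Clip it to $[-1/2,1/2]$, and return zero if more than $n$ observations are required. By Chebyshev's inequality, the latter event has probability at most $2/n$. Thus
$$\mathcal E_n(D)\le n^{-1/3}/\sqrt2+2/n\le n^{-1/3}.$$

Now let $P$ be uniform on $N$ points and let $N\to\infty$. Then $D(P)\to1/2$. With probability tending to one, all $m$ observations are distinct, in which case $D(\hat P_m)=\psi(y)/(2y)$ with $y=t/m$.

For $m\ge n\log n$ we have $Ly\le1/14$. The alternating series above then gives $\psi'(u)\le1-Lu$ on $[0,y]$. Consequently,
$$\widehat{\mathcal E}_m(D)\ge\frac{Ly}4\ge\frac{n\log n}{112\,m}.\qquad∎$$

## Appendix D. Proof of Theorem 3(a)

The upper bounds follow from the definitions and the triangle inequality. For the lower bound, write $\|\cdot\|=\|\cdot\|_{\mathcal F}$ and define the type-2 constants (cf. [19])
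$$\tau(r)=\sup\Big\{\mathbb E\Big\|\sum_{i=1}^ra_i\varepsilon_i(\delta_{x_i}-\delta_{y_i})\Big\|:\ a_i\ge0,\ \sum_i a_i^2\le1,\ x_i,y_i\in\Omega\Big\},$$
with $\tau(0)=0$. These are finite and nondecreasing in $r$. We may assume $\tau(1)>0$, since otherwise $R_n=0$. Symmetrization with an independent sample gives $R_n\le\tau(n)/\sqrt n$.

**Step 1: choosing a scale.** Put $J=\lceil\log_2n\rceil$ and $L=\lceil C_0\log(2n)\rceil$, where $C_0\ge3$ is an absolute constant fixed in Step 4. For $0\le j\le J$, set
$$d_j=\tau(2^j)^2-\tau(\lfloor2^{j-1}\rfloor)^2,\qquad w_j=(1+2^jL/n)^{1/3}.$$
With $\tau_*=\tau(2^J)$, we have $\sum_jd_j=\tau_*^2$ and
$$\sum_jw_j\le J+1+7L^{1/3}\le8L.$$
Choose $j$ with $d_j\ge\tau_*^2w_j/(8L)$. Put $r=2^j\le2n$ and $\eta=d_j/(8\tau(r)^2)$. Then
$$\frac{w_j}{64L}\le\eta\le\frac18,\qquad
\eta\,\tau(r)\ge\frac{w_j\tau_*}{64L},\qquad
\tau(\lfloor r/2\rfloor)^2=(1-8\eta)\tau(r)^2.\tag{8}$$

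Fix $a_i\ge0$ with $\sum_i a_i^2=1$, and $v_i=\delta_{x_i}-\delta_{y_i}$, such that
$$\mathbb E\Big\|\sum_{i=1}^r a_i\varepsilon_iv_i\Big\|\ge(1-\eta/2)\tau(r).$$

**Step 2: dense and sparse priors.** Apply Lemma 1 with $(a,b)=(1,8)$ and $M=160L^2/\eta$, so that $\int d|\sigma|\le\eta$. Put $Z=1+\int x^{-1}d\sigma_+$ and define the probability measures
$$\mu_1=\frac{\delta_1+x^{-1}\sigma_+}{Z},\qquad
\mu_0=\frac{\delta_8/8+x^{-1}\sigma_-}{Z}+q_0\,\delta_0,$$
where $q_0$ supplies the remaining mass. They have the following properties.

- Their moments agree through order $L$.
- Their common mean is at most $1+\eta$.
- The measure $\mu_1$ is supported on $[1,M]$.
- The measure $\mu_0$ is supported on $[0,M]$, and $q_0\ge3/4$.

Under prior 1 or prior 0, draw $V_1,\dots,V_r$ independently from $\mu_1$ or $\mu_0$, respectively, and independently of the signs. Set
$$p_i=\frac{a_i^2+1/r}2,\qquad h^2=\frac{L}{48M(n+rL)},\qquad u_i=\frac{2ha_i\varepsilon_i\sqrt{V_i}}{p_i}.$$
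Since $p_i\ge a_i/\sqrt r$ and $p_i\ge a_i^2/2$,
$$|u_i|\le1,\qquad np_iu_i^2\le L/6.\tag{9}$$
We may therefore define the probability measures
$$Q=\sum_i\frac{p_i}2(\delta_{x_i}+\delta_{y_i}),\qquad
P_u=Q+\sum_i\frac{p_iu_i}2v_i=Q+h\sum_ia_i\varepsilon_i\sqrt{V_i}\,v_i.$$

**Step 3: separation of the IPM.** Under prior 1, every $V_i$ is at least one. The expected norm of a Rademacher sum is convex and even in each coefficient, so it is nondecreasing in the coefficient's absolute value. Thus
$$\mathbb E_1\|P_u-Q\|\ge h(1-\eta/2)\tau(r).$$

Under prior 0, let $S$ count the nonzero $V_i$. Since $\mathbb ES\le r/4$, we have $\Pr\{S\le r/2\}\ge1/2$. By (8), $\mathbb E\tau(S)^2\le(1-4\eta)\tau(r)^2$. The definition of $\tau$ and Cauchy–Schwarz give
$$\mathbb E_0\|P_u-Q\|
\le h\,\mathbb E\Big[\tau(S)\Big(\sum_i a_i^2V_i\Big)^{1/2}\Big]
\le h\tau(r)\sqrt{(1-4\eta)(1+\eta)}
\le h\tau(r)(1-3\eta/2).$$
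The two expectations therefore differ by at least $h\eta\tau(r)$. Moreover, since $\|v_i\|\le\tau(1)\le\tau(r)$, we always have
$$\|P_u-Q\|\le B:=h\sqrt{Mr}\,\tau(r).$$

**Step 4: indistinguishability.** A draw from $P_u$ can be generated by choosing an index $i$ with probability $p_i$ and then a sign with mean $u_i$. Reveal both to the estimator. The law of the indices does not depend on the prior. Given the indices, signs belonging to different indices are independent.

If index $i$ occurs $n_i$ times, its signs $s_1,\dots,s_{n_i}$ have density $\mathbb E\prod_l(1+u_is_l)$ with respect to uniform signs. By orthogonality, the squared $L^2$ distance between the densities under the two priors is
$$\sum_{\ell>L}\binom{n_i}\ell\big(\mathbb E_1u_i^\ell-\mathbb E_0u_i^\ell\big)^2.$$
Since $\mathbb E\binom{n_i}\ell\le(np_i)^\ell/\ell!$, (9) and (2) bound the expectation of this sum by $4\cdot2^{-L}$. Summing the resulting TV bounds over $i$ shows that the two experiments are within $r2^{-L/2}$.

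Any estimator may be clipped to $[0,B]$ without increasing its error on these pairs. Comparing its expectations under the two priors gives
$$h\eta\tau(r)\le2\,\mathcal E_n(\mathrm W_{\mathcal F})+Br2^{-L/2}.$$
Because $r\le2n$ and $\eta\ge1/(64L)$, a large enough absolute $C_0$ ensures $r^{3/2}\sqrt M\,2^{-L/2}\le\eta/2$. Hence
$$\mathcal E_n(\mathrm W_{\mathcal F})\ge h\eta\tau(r)/4.$$

Finally, $h=\sqrt{\eta/(7680\,Ln\,w_j^3)}$. Substituting (8) gives
$$\mathcal E_n(\mathrm W_{\mathcal F})\ge\frac{c\,\tau_*}{L^2\sqrt n}\ge\frac{c\,R_n}{\log^2(2n)}.\qquad∎$$

## Appendix E. Proof of Theorem 3(b)

Assume $R_m>0$, and take $C_{K,\gamma}$ large enough that $\alpha\le1/2$ in Proposition 2. Choose $P$ such that $Y=\|\hat P_m-P\|$ has $\mathbb EY\ge3R_m/4$.

**Step 1: truncation.** Put $\Delta=\sup_{x,y}\|\delta_x-\delta_y\|$. Uniform distributions on two points, together with $\mathbb E|\sum_{i\le m}\varepsilon_i|\ge\sqrt{m/2}$, show that $R_m\ge\Delta/\sqrt{8m}$. The Efron–Stein inequality gives $\operatorname{Var}Y\le\Delta^2/(2m)$, so $\mathbb EY^2\le5R_m^2$.

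Take $B=5R_m$. Since $(Y-B)_+\le Y^2/(4B)$,
$$\mathbb E\min\{Y,B\}\ge R_m/2.\tag{10}$$

**Step 2: the effect of the added points.** Let $\zeta_0,\zeta_1$ be given by Proposition 2, and put $G_i=\big\|\zeta_i-|\zeta_i|P\big\|$. Condition on the weights of $\zeta_i$, ordered as $x_1\ge\dots\ge x_N$, and set $x_{N+1}=0$. Summation by parts, (1) and Cauchy–Schwarz bound the conditional expectation of $G_i$ by
$$\sum_{j\le N}(x_j-x_{j+1})\,jR_j
\le Km^\gamma R_m\sum_{j\le N}x_jj^{-\gamma}
\le Km^\gamma R_m\Big(\sum_jx_j^2\Big)^{1/2}\Big(\frac{N^{1-2\gamma}}{1-2\gamma}\Big)^{1/2}.$$
Average over the weights, using Cauchy–Schwarz, Jensen's inequality and Proposition 2(a). This gives
$$\mathbb EG_i\le K\sqrt{\frac{20}{1-2\gamma}}\;\alpha^{1/2-\gamma}R_m.\tag{11}$$

**Step 3: comparison.** Apply Lemma 2 with $z=0$ to the functional $D(P',Q')=\|P'-P\|$. Its minimax risk is at most $\mathcal E_n(\mathrm W_{\mathcal F})$, because an estimator can simulate a second sample from the fixed measure $P$. For this functional,
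$$D_0\le G_0,\qquad \min\{D_1,B\}\ge\min\{Y,B\}-G_1-B|\zeta_1|.$$
Combining these inequalities with (3), (10) and (11) yields
$$\frac{R_m}2\le3\,\mathcal E_n(\mathrm W_{\mathcal F})
+\left(\frac52K\sqrt{\frac{20}{1-2\gamma}}\;\alpha^{1/2-\gamma}+35\alpha\right)R_m.$$
For a large enough $C_{K,\gamma}$, the expression in parentheses is at most $1/4$. Therefore $R_m\le12\,\mathcal E_n(\mathrm W_{\mathcal F})$. ∎
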